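# Point sets with no five points near a line, and the smallest singular value of submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct $n$ explicit points in the unit square such that every strip containing five of them has width at least $n^{-5/4-o(1)}$. The best earlier exponent known to us is $4/3$, given by random selection, and the pigeonhole principle shows that the exponent cannot be less than $1$. By duality we obtain matrices of size $n+3$ by $n$ with orthonormal columns in which any $n-2$ rows extend to a square submatrix with smallest singular value at least $n^{-7/4-o(1)}$. We also obtain $N^{4/5-o(1)}$ points of the $N\times N$ grid with at most four in any strip of width one. The bounds for three and four points are not improved.

*Keywords:* Singular values; duality; Motzkin–Schmidt problem; tube occupancy.

*AMS Subject Classifications:* 15A18, 52C10, 42C15

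## 1. Introduction

The smallest singular values of the submatrices of a frame control the stability of phase retrieval and of recovery from erasures (see, for instance, [1]). Liu and Wang [8] studied their decay for matrices of size $n+k$ by $n$. For $k=3$ they related it, by duality, to the question of how close to a line some points of a bounded planar set must lie.

Let $\Phi_k(n)$ be the supremum, over all $n$-point sets in the unit square, of the least width of a closed strip containing $k$ of the points. Cutting the square into parallel strips gives $\Phi_k(n)=O_k(1/n)$. Conjecture 4.12 of [8] asserts that $\Phi_3(n)=O(n^{-1-\varepsilon_0})$ for some $\varepsilon_0>0$. The weaker bound $\Phi_3(n)=o(1/n)$ is the Motzkin–Schmidt conjecture. Beck [2] proved it for evenly distributed sets, and a proof by Special in the general case is reported in [3]. Cohen, Pohoata and Zakharov [5] raised the corresponding question for larger $k$.

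In the other direction, Lefmann's theorem on the areas of convex hulls [7] gives

$$\Phi_k(n)\ge c_k(\log n)^{1/(k-2)}\,n^{-(k-1)/(k-2)}.\tag{1.1}$$

This is the exponent produced by random selection, and it also appears in Carbery's tube occupancy problem [4] (see also [6]). Bhowmick and Gottwald [3] recently improved it for $k=3$, proving $\Phi_3(n)\ge n^{-3/2-o(1)}$ with a digit construction. Their exponent equals that of (1.1) for $k=4$ and is weaker for $k\ge5$. We know of no published improvement of the exponent in (1.1) for any $k\ge4$.

Our main result is such an improvement for $k=5$, from $4/3$ to $5/4$. For $n\ge3$ put
$$L(n)=(\log n)^{2/3}(\log\log n)^{1/3}.$$
Throughout, $C$ denotes an absolute constant whose value may change. The *width* of a set is the least width of a strip containing it.

**Theorem 1.1.** *For every $n\ge5$ there is an explicit set of $n$ points, contained in both the unit square and the unit disk, such that any five of them include three whose width is at least $n^{-5/4}e^{-CL(n)}$. In particular,*
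$$\Phi_5(n)\ge n^{-5/4}e^{-CL(n)}.$$

For a matrix $A$ and a set $S$ of row indices, $A_S$ denotes the submatrix formed by those rows. Singular values are listed in decreasing order.

**Theorem 1.2.** *For every $n\ge3$ there is a real matrix $A$ of size $n+3$ by $n$, with orthonormal columns and hence rows of norm at most $1$, with the following property. Every set $R$ of $n-2$ row indices is contained in a set $S$ of $n$ row indices such that*
$$\sigma_{n-2}(A_R)\ge\sigma_n(A_S)\ge n^{-7/4}e^{-CL(n)}.$$

The same duality applied to (1.1) gives the exponent $11/6$ for $\sigma_{n-2}(A_R)$. No exponent below $3/2$ is possible, by Remark 4.1.

**Corollary 1.3.** *For every $N\ge3$ there is a subset of $\{0,\dots,N\}^2$ with at least $N^{4/5}e^{-CL(N)}$ elements, of which at most four lie in any strip of width one.*

Carbery's exponent [4] for four points per tube is $3/4$.

These results do not settle Conjecture 4.12, and they give no new bound for the minimum over all square submatrices. They show that in the five-point form of the conjecture the saving $\varepsilon_0$ can be at most $1/4$.

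The construction builds on that of Bhowmick and Gottwald [3], which in turn uses Erdős's parabola modulo a prime (see [9]). From [3] we take three ideas: attaching a quadratic check digit to each free digit, placing the slopes of different parabolas in disjoint intervals, and reading the area of a triangle from the first nonzero coefficient of an expansion.

Two ingredients are new. First, the coefficients of our expansion carry four layers of digits, interleaved $p$-adically so that one exact integer identity tests two families of parabolas at once. Four layers out of five are then used, compared with two out of three in [3]. Second, this denser packing lets us compare two chords only when they start in blocks of the same parity, and we show that any five points determine a suitable pair of such chords.

In Sec. 2 we define the point set and prove the lemmas on its chords. In Sec. 3 we prove the duality lemma. In Sec. 4 we deduce the results stated above, and in Sec. 5 we explain the limits of the method.

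## 2. Some Lemmas on Digit Expansions

Fix integers $m\ge1$ and $q\ge2$. By Bertrand's postulate there is a prime $p$ with $2qm^2<p\le4qm^2$. Put
$$Q=p^{m+1},\qquad z=\tfrac14Q^{-5/2}.\tag{2.1}$$
Thus $p\ge5$, $z\le1/4$ and $Q^{-5}=16z^2$.

A *word* is a list $\omega=(u_{ij},v_{ij})_{0\le i,j<m}$ of $2m^2$ digits from $\{0,\dots,q-1\}$. Its positions are ordered lexicographically by $(i,j)$, with $u_{ij}$ immediately before $v_{ij}$. The positions with first index $i$ form *block* $i$.

Let $f_{ij}(t)\in\{0,\dots,p-1\}$ be the residue of $t^2+2q(im+j)t$ modulo $p$. For distinct digits $t,t'$ we have
$$f_{ij}(t')-f_{ij}(t)\equiv(t'-t)\lambda\pmod p,\qquad\text{where}\quad\lambda=t+t'+2q(im+j).\tag{2.2}$$
Since $0<t+t'<2q$, the integer $\lambda$ lies strictly between $0$ and $p$, and it determines $i$, $j$ and $t+t'$.

For $0\le i<m$ define
$$U_i=\sum_{j=0}^{m-1}u_{ij}p^j,\qquad F_i=\sum_{j=0}^{m-1}f_{ij}(u_{ij})p^j,$$
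$$V_i=\sum_{j=0}^{m-1}v_{ij}p^j,\qquad G_i=\sum_{j=0}^{m-1}f_{ij}(v_{ij})p^{j+1}.$$
For all other integers $i$, let these four numbers be zero. Note the extra factor $p$ in $G_i$. All four are integers in $[0,Q-1]$, and $U_i\le p^m-1$. For $l\ge0$ put
$$c_l(\omega)=\frac{U_l}{Q}+\frac{V_{l-1}}{Q^2}+\frac{G_{l-2}}{Q^3}+\frac{F_{l-3}}{Q^4}.\tag{2.3}$$
The point associated with $\omega$ is
$$P(\omega)=\Big(\sum_{l\text{ even}}c_l(\omega)z^l,\ \sum_{l\text{ odd}}c_l(\omega)z^l\Big).\tag{2.4}$$

The sums are finite. The last three terms of (2.3) add up to less than $1/Q$, so $0\le c_l<1/p$. Hence the coordinates of $P(\omega)$ are nonnegative and their sum is less than $\frac15\cdot\frac43$. Every $P(\omega)$ therefore lies in the unit square and in the unit disk.

A *chord* is an ordered pair $(\omega,\omega')$ of distinct words. It *starts* at the first position where the words differ. Suppose this position has indices $(i,j)$ and carries the digit $t$ in $\omega$ and $t'$ in $\omega'$. We attach the following data to the chord:

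- its *type* is $u$ or $v$, according to the position;
- its *increment* is $d=t'-t$, which is nonzero modulo $p$;
- its *slope* is the number $\lambda$ in (2.2);
- its *signature* is the pair consisting of its type and its slope.

Chords starting at different positions have different signatures.

For a chord starting in block $i$, we have $c_l(\omega)=c_l(\omega')$ for $l<i$. Put
$$D_s=c_{i+s}(\omega')-c_{i+s}(\omega),\qquad D^{\rm e}=\sum_{s\text{ even}}D_sz^s,\qquad D^{\rm o}=\sum_{s\text{ odd}}D_sz^s,$$
where $s\ge0$. Then $|D_s|<1$, and
$$P(\omega')-P(\omega)=\begin{cases}z^i(D^{\rm e},D^{\rm o}),&i\text{ even},\\ z^i(D^{\rm o},D^{\rm e}),&i\text{ odd}.\end{cases}\tag{2.5}$$
In particular,
$$\|P(\omega')-P(\omega)\|\le\tfrac43z^i.\tag{2.6}$$

Each $c_l$ has denominator $Q^4$, but the first few $D_s$ have smaller denominators because the earlier blocks cancel.

**Lemma 2.1.** *Let a chord start at a position with indices $(i,j)$, with increment $d$ and slope $\lambda$. Then $a_s=Q^{s+1}D_s$ is an integer for $s=0,1,2,3$. If the chord has type $u$, then*
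$$a_0\equiv dp^j,\quad a_3\equiv d\lambda p^j\pmod{p^{j+1}},\qquad p^j\mid a_1,\qquad p^{j+1}\mid a_2.\tag{2.7}$$
*If it has type $v$, then*
$$a_1\equiv dp^j\pmod{p^{j+1}},\qquad a_2\equiv d\lambda p^{j+1}\pmod{p^{j+2}},\qquad p^{j+1}\mid a_0,\qquad p^{j+1}\mid a_3.\tag{2.8}$$
*Moreover, the map $P$ is injective.*

**Proof.** Write $\Delta$ for the value at $\omega'$ minus the value at $\omega$. The two words agree in all blocks before $i$, so (2.3) gives
$$\begin{aligned}
a_0&=\Delta U_i,\\
a_1&=Q\,\Delta U_{i+1}+\Delta V_i,\\
a_2&=Q^2\Delta U_{i+2}+Q\,\Delta V_{i+1}+\Delta G_i,\\
a_3&=Q^3\Delta U_{i+3}+Q^2\Delta V_{i+2}+Q\,\Delta G_{i+1}+\Delta F_i.
\end{aligned}$$
These are integers. Since $j\le m-1$, we have $p^{j+2}\mid Q$, and hence
$$(a_0,a_1,a_2,a_3)\equiv(\Delta U_i,\Delta V_i,\Delta G_i,\Delta F_i)\pmod{p^{j+2}}.$$

For type $u$, the words have the same digits $u_{ih}$ and $v_{ih}$ for $h<j$, and $u_{ij}$ changes by $d$. Together with (2.2) this gives (2.7). For type $v$, they have the same $u_{ih}$ for $h\le j$ and the same $v_{ih}$ for $h<j$, and $v_{ij}$ changes by $d$. This gives (2.8).

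For type $u$ we have $a_0\ne0$, so $|D^{\rm e}|\ge Q^{-1}-2z^2>0$. For type $v$ we have $a_1\ne0$, so $|D^{\rm o}|\ge z(Q^{-2}-2z^2)>0$. In both cases $P(\omega')\ne P(\omega)$ by (2.5). $\square$

The next lemma is the main step.

**Lemma 2.2.** *Suppose that the chords $(\omega,\omega')$ and $(\omega,\omega'')$ have different signatures and start in blocks of the same parity. Then the width of $\{P(\omega),P(\omega'),P(\omega'')\}$ is at least $3z^{m+4}$.*

**Proof.** Use the notation $i,j,d,\lambda,D_s,a_s$ for the first chord, and $i',j',d',\lambda',E_s,b_s$ for the second. Since $i\equiv i'\pmod2$, formula (2.5) gives
$$\det\big(P(\omega')-P(\omega),\,P(\omega'')-P(\omega)\big)=\pm z^{i+i'}(D^{\rm e}E^{\rm o}-D^{\rm o}E^{\rm e})=\pm z^{i+i'}\sum_{l\text{ odd}}K_lz^l,\tag{2.9}$$
where
$$K_l=\sum_{s=0}^l(-1)^sD_sE_{l-s},\qquad|K_l|\le l+1.$$
By Lemma 2.1, the numbers
$$Q^3K_1=a_0b_1-a_1b_0,\qquad Q^5K_3=(a_0b_3-a_3b_0)+(a_2b_1-a_1b_2)\tag{2.10}$$
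are integers. We claim that at least one of them is nonzero.

*Case 1: the types differ.* By symmetry, assume that the first chord has type $u$ and the second has type $v$. Then $p^{j+j'+1}$ divides $a_1b_0$, so
$$Q^3K_1\equiv dd'p^{j+j'}\not\equiv0\pmod{p^{j+j'+1}}.$$

*Case 2: both chords have type $u$.* The signatures differ, so $\lambda\ne\lambda'$. Both slopes lie in $(0,p)$, so they also differ modulo $p$. By (2.7), $p^{j+j'+1}$ divides both $a_2b_1$ and $a_1b_2$. Therefore
$$Q^5K_3\equiv dd'(\lambda'-\lambda)p^{j+j'}\not\equiv0\pmod{p^{j+j'+1}}.$$

*Case 3: both chords have type $v$.* Again $\lambda\not\equiv\lambda'\pmod p$. By (2.8), $p^{j+j'+2}$ divides both $a_0b_3$ and $a_3b_0$. Therefore
$$Q^5K_3\equiv dd'(\lambda-\lambda')p^{j+j'+1}\not\equiv0\pmod{p^{j+j'+2}}.$$

This proves the claim. Since $z^2\le1/16$, we have
$$\sum_{l\ge3,\ l\text{ odd}}(l+1)z^l\le5z^3,\qquad\sum_{l\ge5,\ l\text{ odd}}(l+1)z^l\le7z^5.$$
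If $K_1\ne0$, then $|K_1|\ge Q^{-3}\ge16z^2$, and the sum in (2.9) has absolute value at least $16z^3-5z^3\ge9z^5$. If $K_1=0$, then $|K_3|\ge Q^{-5}=16z^2$, and the sum has absolute value at least $16z^5-7z^5=9z^5$. In both cases, twice the area of the triangle is at least $9z^{i+i'+5}$.

By (2.6) and the triangle inequality, every side has length at most $3z^{\min(i,i')}$. The width of a triangle equals its shortest altitude, which is twice its area divided by its longest side. The width is therefore at least
$$3z^{\max(i,i')+5}\ge3z^{m+4}.\qquad\square$$

It remains to find two such chords.

**Lemma 2.3.** *Any five distinct words include three words $\omega,\omega',\omega''$ satisfying the hypothesis of Lemma 2.2.*

**Proof.** For a set of at least two words, call the first position at which they do not all agree its *splitting position*.

Suppose first that some subset of the five words shows three different digits $t,t',t''$ at its splitting position. Choose $\omega,\omega',\omega''$ in this subset with these digits. The two chords start at the same position, and their slopes differ because $t+t'\ne t+t''$. The hypothesis holds.

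Otherwise, every subset with at least two elements falls into exactly two classes according to the digit at its splitting position. Let $W_0$ be the set of all five words. Let $W_1$ be a class of $W_0$ with at least three elements, and let $W_2$ be a class of $W_1$ with at least two elements. Their splitting positions satisfy $\pi_0<\pi_1<\pi_2$.

Two of these three positions, say $\pi_g<\pi_h$, lie in blocks of the same parity. Choose $\omega,\omega''\in W_h$ that differ at $\pi_h$, and choose $\omega'\in W_g\setminus W_{g+1}$. Since $\omega\in W_h\subseteq W_{g+1}$, the chord $(\omega,\omega')$ starts at $\pi_g$. The chord $(\omega,\omega'')$ starts at $\pi_h$. These positions are different, so the signatures are different. $\square$

## 3. Duality Lemma for Matrices of Size $n+3$ by $n$

Liu and Wang [8, Lemma 3.1] pass from a matrix to its space of row relations in order to obtain upper bounds. We need to pass in the opposite direction. The identity (3.1) below is the standard one for complementary parts of an orthogonal matrix.

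**Lemma 3.1.** *Let $n\ge1$ and $N=n+3$, and let $P_1,\dots,P_N$ be points of the unit disk, not all collinear. There is a real matrix $A$ of size $N$ by $n$ with orthonormal columns such that, for every three-element set $T\subseteq\{1,\dots,N\}$,*
$$\sigma_n(A_{T^c})\ge\frac{w_T}{8\sqrt{2N}},$$
*where $w_T$ is the width of $\{P_i:i\in T\}$.*

**Proof.** Let $X$ be the $N$ by $3$ matrix with rows $(1,P_i)$. It has rank $3$, and $\|X\|\le\sqrt{2N}$. The matrix $B=X(X^{\mathsf T}X)^{-1/2}$ has orthonormal columns. Choose $A$ so that $[A\ B]$ is orthogonal.

For $S=T^c$ we have
$$A_SA_S^{\mathsf T}=I_n-B_SB_S^{\mathsf T},\qquad B_T^{\mathsf T}B_T=I_3-B_S^{\mathsf T}B_S.$$
Both matrices have least eigenvalue $1-\|B_S\|^2$. Hence
$$\sigma_n(A_S)=\sigma_3(B_T).\tag{3.1}$$
Also $\sigma_3(B_T)\ge\sigma_3(X_T)/\|X\|$. It therefore suffices to show that $\sigma=\sigma_3(X_T)$ is at least $w_T/8$.

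Since $w_T\le2$, we may assume $\sigma\le1/2$. There is a unit vector $(\alpha,\beta)\in\mathbb R\times\mathbb R^2$ with
$$|\alpha+\langle\beta,P_i\rangle|\le\sigma\qquad(i\in T).$$
Then $|\alpha|\le\sigma+\|\beta\|$, so $1\le|\alpha|+\|\beta\|\le\frac12+2\|\beta\|$, and thus $\|\beta\|\ge1/4$. The three points lie in a strip of width $2\sigma/\|\beta\|\le8\sigma$, as required. $\square$

## 4. Decay Rate for Five Points and for Matrices of Size $n+3$ by $n$

**Proof of Theorem 1.1.** Let $m\ge1$ and take $q=\lceil n^{1/(2m^2)}\rceil$, so that $2\le q\le2n^{1/(2m^2)}$. There are $q^{2m^2}\ge n$ words. Keep the first $n$ of them in lexicographic order. By Lemma 2.1 they give $n$ distinct points. By Lemmas 2.2 and 2.3, any five of these points include three of width at least $w=z^{m+4}$.

We have $p\le8m^2n^{1/(2m^2)}$. By (2.1),
$$\begin{aligned}
\log\frac1w&=(m+4)\Big(\log4+\frac52(m+1)\log p\Big)\\
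&\le\frac54\cdot\frac{(m+1)(m+4)}{m^2}\log n+Cm^2\log(2m).
\end{aligned}\tag{4.1}$$
The right side is at most
$$\frac54\log n+C\Big(\frac{\log n}{m}+m^2\log(2m)\Big).$$
Choose $m=\lceil(\log n/\log\log n)^{1/3}\rceil$. Both terms in the parentheses are then $O(L(n))$, which proves the theorem. $\square$

**Proof of Theorem 1.2.** Apply Lemma 3.1 to the $N=n+3$ points given by Theorem 1.1. Let $R$ be a set of $n-2$ indices. Its complement has five elements, so it contains a triple $T$ with $w_T\ge N^{-5/4}e^{-CL(N)}$. The set $S=T^c$ contains $R$, and
$$\sigma_n(A_S)\ge\frac{w_T}{8\sqrt{2N}}\ge n^{-7/4}e^{-CL(n)}.$$
Finally, $A_RA_R^{\mathsf T}$ is a principal submatrix of $A_SA_S^{\mathsf T}$, so its least eigenvalue is at least that of $A_SA_S^{\mathsf T}$. Hence $\sigma_{n-2}(A_R)\ge\sigma_n(A_S)$. $\square$

**Proof of Corollary 1.3.** By enlarging the constant we may assume that $N$ is large. Take $n=\lfloor N^{4/5}e^{-C_1L(N)}\rfloor$ with $C_1$ a sufficiently large constant. Theorem 1.1 then gives $n$ points in the unit square such that any five have width greater than $3/N$.

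Dilate the set by $N$ and round each coordinate to a nearest integer. Each point moves by at most $\sqrt2/2$. If five of the rounded points, counted with multiplicity, lay in a strip of width one, then the five dilated points would lie in a strip of width $1+\sqrt2<3$, which is impossible. In particular each grid point occurs at most four times, so at least $n/4$ distinct points remain. $\square$

**Remark 4.1.** The pigeonhole idea of [8, Lemma 2.4] shows that every real matrix $A$ of size $n+3$ by $n$, with $n\ge3$ and rows of norm at most $1$, has a set $R$ of $n-2$ rows with
$$\sigma_{n-2}(A_R)\le Cn^{-3/2}.$$
Indeed, we may assume that $N=n+3$ is large. Let $B$ be an $N$ by $2$ matrix whose columns are orthonormal vectors in $\ker A^{\mathsf T}$. At least $N/2$ rows of $B$ have norm at most $2/\sqrt N$. Five of these rows lie in a common double sector of angle $O(1/N)$. Hence there is a unit vector $\xi\in\mathbb R^2$ such that the corresponding five entries of the unit vector $y=B\xi$ are $O(N^{-3/2})$. Let $R$ consist of the remaining indices. Since $A^{\mathsf T}y=0$, we have $\|A_R^{\mathsf T}y_R\|=O(N^{-3/2})$, while $\|y_R\|\ge1/2$.

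## 5. Concluding Remarks

The exponent $5/4$ can be read from (2.3) and (2.10). Each block offers about $Q^2$ choices and costs one factor $z$ in scale. Every product in $K_3$ has denominator $Q^5$, and the next coefficient in (2.9) comes two powers of $z$ later. So $z$ can be of order $Q^{-5/2}$, and the ratio of the two exponents is $(5/2)/2$. It is not necessary to let $m$ grow in order to improve on (1.1): by (4.1), any fixed $m\ge76$ gives an exponent below $4/3$.

The number five comes from the parity condition. For chords starting in blocks of opposite parity, the determinant involves
$$D^{\rm e}E^{\rm e}-D^{\rm o}E^{\rm o}=K_0+K_2z^2+K_4z^4+\cdots.$$
The congruences of Lemma 2.1 do not exclude $K_0=K_2=0$. The coefficient $K_4$ can have denominator $Q^6$, which is too large for integrality to guarantee that it dominates the remaining terms. Lemma 2.3 avoids such pairs, but it fails for four words that split into two pairs, both of which split at one later position in a block of the opposite parity.

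Thus the present argument leaves open whether $\Phi_3(n)$ or $\Phi_4(n)$ exceeds $n^{-3/2}$ by a power of $n$. For five points, the remaining gap is
$$n^{-5/4-o(1)}\le\Phi_5(n)\le Cn^{-1}.$$
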